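# Calibrated Fairness from Duels without Plackett–Luce

Claude

*Autonomous unpublished manuscript*

## Abstract

We study calibrated fairness, which asks that each of $k$ arms be selected with the probability that its realized reward is highest, when the only feedback is a ranking of $m<k$ draws. Liu et al. [7] obtain sublinear fairness regret from pairwise duels by assuming a Plackett–Luce model. We assume only that rewards are independent, and give a formula that determines the exponent of the minimax fairness regret. Regret is eventually linear for every $m<k$. Its long-run rate is at least $1/2-o(1)$ when $m\ll\sqrt k$, and is $\exp(-(1+o(1))m^2/k)$ when $\sqrt{k\log k}\ll m\ll k$. For $m=\mu k$ and intermediate horizons $T$, the regret is $T^{1-\min(\mu,1/2)+o(1)}$. The lower bounds allow an arm to enter a duel many times, and use an identity from quantum control. The upper bound reaches an accuracy that is impossible for correlated rewards.

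## 1 Introduction

Suppose an employer hires repeatedly from $k$ groups, and wants each group's chance of being chosen to equal its chance of supplying the best candidate. This is the *calibrated fairness* of Liu, Radanovic, Dimitrakakis, Mandal and Parkes [7]. The employer cannot measure quality, but can interview a shortlist and rank it. How long must the shortlist be?

Liu et al. show that two candidates suffice under the Plackett–Luce model, where pairwise winning probabilities determine the probability of being best overall. Without that model, pairwise duels can miss the difference between a group of steady quality and a group that is sometimes excellent and sometimes poor. Two remedies suggest themselves: (i) compare more groups at once, and (ii) put several candidates from one group on the shortlist, so as to expose the spread within it.

In this work we determine what these remedies achieve for arbitrary reward distributions. The first begins to work at shortlists of size $\sqrt k$, and we find the rate at which it improves from there. The second changes neither the threshold nor the exponent.

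### 1.1 Our Results

Let $R(k,m,T)$ be the minimax fairness regret over $T$ rounds with duels of size $m$, where $2\le m<k$. Define

$$
b_n(N)=4^{-n}\binom{2n}{n+N},\qquad
\Phi=\max_{1\le N\le k}\frac{b_k(N)}{\sqrt{1+T\,b_m(N)}},
$$

with $b_n(N)=0$ for $N>n$. Our main result (Theorems 4.2 and 5.2) is that for every $\eta\in(0,1)$ there is a constant $C$ such that, for all $k$, $m$ and $T$,

$$
\frac{\Phi}{8k^3}\ \le\ \frac{R(k,m,T)}{T}\ \le\ k^{C}\,\Phi^{1-\eta}.
$$

The lower bound allows adaptively chosen duels with repeated arms. The upper bound uses only distinct arms. Together with a separate bound near the threshold (Theorem 3.2), this gives the following as $k\to\infty$.

1. The long-run regret per round is positive for every $m<k$. It is at least $1/2-o(1)$ if $m/\sqrt k\to0$, and tends to zero if $m/\sqrt k\to\infty$.
2. It equals $\exp(-(1+o(1))m^2/k)$ for $\sqrt{k\log k}\ll m\ll k$, and $4^{-(1+o(1))k}$ for $m=k-1$.
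3. If $m/k\to\mu>0$ and $\log k\ll\log T\ll k$, then $R(k,m,T)=T^{1-\min(\mu,1/2)+o(1)}$. At these horizons, square-root regret requires shortlists of half the arms.

The constant $C$ is large, and we do not determine the polynomial dependence on $k$.

### 1.2 Related work

Joseph et al. [4] introduced meritocratic fairness in bandits. Wang et al. [13] obtain square-root fairness regret when rewards are observed and the target allocation depends on their means. Saha and Gopalan [11] identify a best item from subset comparisons when utilities are shifts of a common noise distribution. Our target depends on all $k$ distributions, and these are unrestricted.

The closest result is that of Chierichetti et al. [2]. For random utility models with an arbitrary joint distribution, they show that slates of size $\Theta(\sqrt k)$ are necessary and sufficient to predict choices to constant accuracy. The order $\sqrt k$ is thus known for that larger class, and the polynomial method behind it goes back to approximate inclusion–exclusion [5, 6]. We use this method for the upper half of Theorem 3.2. Our contributions are the lower bounds for independent and repeated arms, the sharp exponent, and the dependence on $T$. Proposition 5.4 shows that no result for general random utility models can imply our main upper bound.

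Rates like the one in item 3 arise in population recovery [9] and in predicting unseen species. For the latter, Polyanskiy and Wu [10] find the exponent $\min(1/(r+1),1/2)$ at extrapolation ratio $r$, which agrees with ours at $\mu=1/(r+1)$. Those problems concern linear functionals of one unknown distribution. Here both the target and the feedback are nonlinear in $k$ unknown distributions.

We borrow three further tools. The numbers $b_k(N)$ govern the approximation of monomials by polynomials of lower degree [8]. Lemma 3.1 is the identity with which Yang and Liu [14] proved the universality of Uhrig's dynamical decoupling sequence [12]. Lemma 4.1 is Derriennic's diagonalization of the Bernstein–Durrmeyer operator [3]. We include short proofs of both lemmas.

## 2 The Setting

An *instance* assigns a reward distribution on $\mathbb R$ to each of $k$ arms. All draws are independent, and ties are broken uniformly at random. Let $P^*(i)$ be the probability that arm $i$ ranks first when each arm is drawn once.

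### 2.1 Duels and Fairness Regret

In round $t$, the decision maker uses the history to choose a decision rule $\pi_t$, which is a distribution on arms, and a *duel*, which is a list of at most $m$ arms. An arm may appear several times in the list. Each entry receives a fresh draw, and only the ranking of the entries is observed. Throughout, $2\le m<k$.

**Definition 2.1 (Minimax fairness regret).** The fairness regret [7] of an algorithm is

$$
R_{f,T}=\sum_{t=1}^T\mathbb E\sum_{i=1}^k\max\bigl(P^*(i)-\pi_t(i),0\bigr).
$$

Let $R(k,m,T)$ be the infimum over algorithms of the supremum of $R_{f,T}$ over instances, and let $\rho(k,m)=\limsup_{T\to\infty} R(k,m,T)/T$.

*Interpretation.* Each round costs the total variation distance between $P^*$ and $\pi_t$. Duels are free and need not contain the selected arm, which strengthens the lower bounds. The main upper bound survives if a seat must be reserved for that arm (Section 5.2).

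**Example 2.2.** Let $A$ be uniform on $[0,\frac14]\cup[\frac34,1]$ and $B$ uniform on $[\frac14,\frac34]$. In both instances $(A,B,B)$ and $(B,A,A)$, every pairwise duel is a fair coin. A fitted Plackett–Luce model therefore gives each arm probability $1/3$. Yet $P^*(1)$ is $1/2$ in the first instance and $1/4$ in the second, so $R(3,2,T)\ge T/8$.

### 2.2 Binomial Estimates

For $x\in[0,1]$ let

$$
I(x)=\sup_{\tau\ge0}\,(\tau x-\log\cosh\tau)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)},
$$

so that $x^2/2\le I(x)\le x\log2$ and $I(1)=\log 2$. For real $n\ge N$ put $f_n(N)=nI(N/n)$, with $f_0(0)=0$. This is nonincreasing in $n$. For integers $0\le N\le n$ with $n\ge1$, we use the standard bounds

$$
\frac{e^{-2f_n(N)}}{2n+1}\le b_n(N)\le e^{-2f_n(N)},\qquad b_n(0)\ge\frac1{2\sqrt n}.\tag{1}
$$

Section 3 extends Example 2.2 to all $m$ and locates the threshold. Section 4 builds on this construction to prove the lower bound at every horizon. Section 5 gives the algorithm.

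## 3 The threshold at $\sqrt k$

For $u\in[0,1]$, define $\theta(u)\in[0,\pi]$ by $u=\cos^2(\theta/2)$.

**Lemma 3.1 (Yang and Liu [14]).** *Let $g(u)$ be $\sin(N\theta(u))$ or its sign. If $n<N$ and $S\subseteq\{1,\dots,n\}$ has odd size, then*

$$
\int_{1>u_1>\dots>u_n>0}\ \prod_{j\in S}g(u_j)\,du=0.
$$

*Proof.* The sign of $\sin N\theta$ is an $L^2$ limit of finite combinations of $\sin lN\theta$ with $l$ odd. It therefore suffices to treat such a combination $g$, viewed as a function of $\theta$. Put $G_0=1$ and

$$
G_j(\theta)=\tfrac12\int_0^\theta G_{j-1}(\varphi)\,g(\varphi)^{\mathbf 1[j\in S]}\sin\varphi\,d\varphi .
$$

We claim that if $|S\cap\{1,\dots,j\}|$ is even, $G_j$ is a combination of $\cos((lN+d)\theta)$ with $l$ even and $|d|\le j$. If it is odd, $G_j$ is a combination of $\sin((lN+d)\theta)$ with $l$ odd and $|d|\le j$.

Multiplication by $g$ exchanges these two types. Multiplication by $\sin\varphi$ exchanges sines with cosines and changes $d$ by one. Integration then restores the type. In the even case it may add a constant, which is allowed. In the odd case every frequency is nonzero, since $|d|<N$, so only sines result. The claim follows by induction, and the required integral is $G_n(\pi)=0$. ∎

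**Theorem 3.2.** *We have*

$$
\frac12-e^{-(k-1)/(m+1)^2}\ \le\ \rho(k,m)\ \le\ \frac{27k^2}{m^4}.
$$

*Proof.* For the lower bound, take $N=m+1$ and $g=\operatorname{sign}\sin N\theta$. By Lemma 3.1 with $n=1$, both $1+g$ and $1-g$ are densities. Give the first $\lfloor k/2\rfloor$ arms density $1+g$ and the others density $1-g$. Form a second instance by replacing $g$ with $-g$.

The probability of any ranking in any duel is an ordered integral of a product of at most $m$ factors $1\pm g(u_j)$. After expansion, the terms of odd degree in $g$ vanish by Lemma 3.1. The two instances therefore produce identically distributed feedback.

On the top interval of length $\sin^2(\pi/2N)\ge N^{-2}$ we have $g=1$. So the winner is an arm of density $1+g$ with probability at least $1-(1-2N^{-2})^{\lfloor k/2\rfloor}\ge 1-e^{-(k-1)/N^2}$. The two calibrated rules are thus at distance at least $1-2e^{-(k-1)/N^2}$. One of the instances incurs at least half of this per round on average.

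For the upper bound, let $d=\lceil m/2\rceil$ and define

$$
J(k\sin^2\varphi)=\Bigl(\frac{\sin d\varphi}{d\sin\varphi}\Bigr)^4 .
$$

Then $J$ is a polynomial of degree $2(d-1)\le m-1$, with $J(0)=1$ and $0\le J(z)\le k^2/(d^4z^2)$ for $1\le z\le k$. Let $Z_i$ be the number of arms above $i$ in a draw of all arms, and let $v_i=\mathbb EJ(Z_i)$. Then $v_i\ge P^*(i)$. The $Z_i$ are a permutation of $0,\dots,k-1$, so $\sum_iv_i=1+\delta$, where $\delta=\sum_{z=1}^{k-1}J(z)\le27k^2/m^4$. The rule $v/(1+\delta)$ has regret at most $\delta$ per round.

Finally, $J(z)$ is a combination of $\binom{k-1-z}{j}/\binom{k-1}{j}$ for $j<m$. At $z=Z_i$, the mean of this expression is the probability that $i$ beats $j$ random distinct opponents. Hence duels estimate $v$ consistently, uniformly over instances. ∎

## 4 A lower bound at every horizon

When $N\le m$, duels can detect the perturbation $\sin N\theta$. The next lemma lets us bound how much they reveal.

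Let $\Delta=(\Delta_0,\dots,\Delta_r)$ be the spacings of $r$ uniform points in $[0,1]$. Let $d=(d_0,\dots,d_r)$ count how many of $n$ further uniform points fall in each spacing. Define $Mh=\mathbb E\bigl[\mathbb E[h(\Delta)\mid d]\bigm|\Delta\bigr]$.

**Lemma 4.1 (Derriennic [3]).** *Every polynomial of degree $j$ in $\Delta$ that is orthogonal to all lower degrees is an eigenfunction of $M$, with eigenvalue*

$$
\lambda_j=\frac{n(n-1)\cdots(n-j+1)}{(n+r+1)\cdots(n+r+j)}.
$$

*If $h$ is orthogonal to all polynomials of degree less than $j$, then $\mathbb E\bigl(\mathbb E[h\mid d]\bigr)^2\le\lambda_j\,\mathbb Eh^2$.*

*Proof.* Given $d$, the vector $\Delta$ is Dirichlet with parameters $d_a+1$. Given $\Delta$, the vector $d$ is multinomial. The moment formulas for these laws show that $M\Delta^\alpha=\lambda_{|\alpha|}\Delta^\alpha$ plus terms of lower degree. Since $M$ is self-adjoint, the first statement follows. For the second, the left side equals $\langle h,Mh\rangle$, polynomials are dense, and $\lambda_j$ is nonincreasing. ∎

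**Theorem 4.2.** *For all $T\ge1$, $\ R(k,m,T)\ge T\Phi/(8k^3)$.*

*Proof.* Fix $2\le N\le k$, and put

$$
g=\sin N\theta,\qquad \epsilon=\frac1{10m^2\sqrt{1+Tb_m(N)}}.
$$

In instance $\pm$, arm 1 has density $1\pm\epsilon g$ and the other arms are uniform on $[0,1]$. Integration by parts gives

$$
\int_0^1u^{k-1}g(u)\,du=\frac Nk\int_0^\pi\cos^{2k}(\theta/2)\cos N\theta\,d\theta=\frac{\pi N}{k}b_k(N).
$$

Thus $P^*(1)=1/k\pm\gamma$, where $\gamma=\epsilon\pi Nb_k(N)/k$.

We next bound the information in one duel. We may assume it has exactly $m$ entries. Let $A$ be the set of entries occupied by arm 1. Let $U_1,\dots,U_m$ be independent uniforms with ranking $\omega$. Relative to the uniform law of $\omega$, the feedback has density

$$
\Lambda_\pm(\omega)=\mathbb E\Bigl[\prod_{j\in A}(1\pm\epsilon g(U_j))\Bigm|\omega\Bigr]\ \ge\ \tfrac12 .
$$

Fix $S\subseteq A$ of odd size $r$, and let $h=\prod_{j\in S}g(U_j)$. This is a function of the spacings of $(U_j)_{j\in S}$, with $|h|\le1$. Order statistics are independent of $\omega$, so $\mathbb E[h\mid\omega]=\mathbb E[h\mid d]$ in the notation above, with $n=m-r$.

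Suppose $r<N$. Apply Lemma 3.1 to $N-1$ variables, with $r$ of them marked in any pattern, and integrate out the unmarked ones. This shows that $h$ is orthogonal to every monomial of degree $N-1-r$ in the spacings. The spacings sum to one, so $h$ is orthogonal to all polynomials of degree less than $N-r$. Lemma 4.1 now shows that $\mathbb E[h\mid\omega]=0$ if $N>m$, and otherwise that

$$
\mathbb E\bigl(\mathbb E[h\mid\omega]\bigr)^2\le\frac{m!\,(m-r)!}{(m-N)!\,(m+N-r)!}
=\beta\,\frac{\binom{m+N}r}{\binom mr},\qquad \beta=\frac{b_m(N)}{b_m(0)}.
$$

This bound also holds for $r\ge N$, since its right side is then at least one. Only odd sets $S$ contribute to $\Lambda_+-\Lambda_-$. In all cases, therefore,

$$
\|\Lambda_+-\Lambda_-\|_2\le2\sqrt\beta\sum_{r\text{ odd}}\epsilon^r\sqrt{\tbinom mr\tbinom{2m}r}\le2\sqrt\beta\,\sinh(2m\epsilon)\le5m\epsilon\sqrt\beta .
$$

By (1), the $\chi^2$ divergence between the two feedback laws is at most $50m^2\epsilon^2\beta\le1/(2T)$, whichever duel is chosen. By the chain rule, the two laws of the whole history have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$.

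In each round, the expected errors $|P^*(1)-\pi_t(1)|$ in the two instances therefore sum to at least $\gamma$. Hence

$$
\frac{R(k,m,T)}T\ge\frac\gamma2\ge\frac{\pi}{10k^3}\cdot\frac{b_k(N)}{\sqrt{1+Tb_m(N)}} .
$$

The term $N=1$ in $\Phi$ is at most $(k+2)/(k-1)\le5/2$ times the term $N=2$. Since $\pi/25>1/8$, the theorem follows. ∎

## 5 An algorithm with the optimal exponent

Let $G$ be the average of the $k$ distribution functions. Replace each draw $X$ by $G(X-)+\xi\,(G(X)-G(X-))$, with $\xi$ an independent uniform variable. This preserves the law of every ranking and makes the average distribution uniform. We may therefore assume that the distribution functions $F_j$ are continuous and supported on $[0,1]$, with

$$
\sum_jF_j(x)=kx\quad(0\le x\le1),\qquad P^*(i)=\int\prod_{j\ne i}F_j\,dF_i .
$$

The algorithm groups similar arms into blocks, expands the product over each block in orthogonal polynomials, and estimates those terms that duels can measure well.

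### 5.1 Expanding a block

Let $Q_N$ be the Legendre polynomial on $[0,1]$, normalized by $Q_N(0)=1$. Thus $|Q_N|\le1$ and $\int_0^1Q_N^2=1/(2N+1)$. For $n\ge N$ define $h_{n,N}$ and $c_{n,N}$ by

$$
Q_N(y)=\sum_{z=0}^nh_{n,N}(z)\binom nzy^z(1-y)^{n-z},\qquad
c_{n,N}=\frac{(2N+1)\,n!^2}{(n-N)!\,(n+N+1)!}.
$$

If $Q_N(y)=\sum_j\gamma_jy^j$, then $h_{n,N}(z)=\sum_j\gamma_j\binom zj/\binom nj$. This is a Hahn polynomial of degree $N$.

For $p\in[0,1]^n$, let $Z$ be a sum of independent Bernoulli$(p_j)$ variables, and put $H_N(p)=\mathbb Eh_{n,N}(Z)$. Let $Z'$ be the sum over a uniformly random subset of $s$ of these variables, where $N\le s\le n$. For $j\le N$ the quantities $\binom{Z'}j/\binom sj$ and $\binom Zj/\binom nj$ have the same mean, so

$$
\mathbb E\,h_{s,N}(Z')=H_N(p).\tag{2}
$$

We also have

$$
K(p,y):=\sum_z\mathbb P(Z=z)\binom nzy^z(1-y)^{n-z}=\sum_{N=0}^nc_{n,N}H_N(p)Q_N(y).\tag{3}
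$$

When all $p_j$ are equal, this is Lemma 4.1 with $r=1$, whose operator has kernel $(n+1)K$. Both sides are symmetric in $p$ and affine in each coordinate, so they agree for all $p$.

Setting $y=0$ in (3) gives the first identity below. For the second, take $p$ to have $z$ ones and $n-z$ zeros, multiply (3) by $h_{n,N'}(z)$, sum over $z$, and compare Legendre coefficients:

$$
\prod_j(1-p_j)=\sum_Nc_{n,N}H_N(p),\qquad
\sum_zh_{n,N}(z)h_{n,N'}(z)=\frac{\mathbf 1[N=N']}{c_{n,N}}.\tag{4}
$$

In particular $|h_{n,N}|\le c_{n,N}^{-1/2}$, so the $N$th term of the expansion is at most $c_{n,N}^{1/2}$ in absolute value. The next lemma uses independence to improve this to roughly $c_{n,N}$ when the $p_j$ are close together.

**Lemma 5.1.** *Let $\kappa=\max_jp_j-\min_jp_j$. For every $\tau>0$,*

$$
c_{n,N}|H_N(p)|\le4(n+1)^2e^{-2\tau N}(\cosh\tau)^{n(2+3\kappa)}.
$$

*Proof.* Let $\bar p$ and $v$ be the mean and variance of the list $p$, and let $\bar q=1-\bar p$. By continuity assume $0<\bar p<1$. The Bhatia–Davis inequality [1] and the monotonicity of $ab/(a+b)$ give

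$$
v\le(\max p-\bar p)(\bar p-\min p)\le\kappa\,\bar p\bar q.
$$

Let $y=\sin^2\varphi$ with $\operatorname{Im}\varphi=\tau$, and put $w=\cosh^2\tau$. Then $|y|+|1-y|=2w-1$. The number $K(p,y)$ is the constant term in $\zeta$ of

$$
(1-y+y/\zeta)^n\prod_j(1-p_j+p_j\zeta).
$$

We bound this expression on the circle $|\zeta|^2=\bar q|y|/(\bar p|1-y|)$. By the AM–GM inequality,

$$
\prod_j|1-p_j+p_j\zeta|^{2/n}\le|\bar q+\bar p\zeta|^2+v|\zeta-1|^2
\le(1-\kappa)|\bar q+\bar p\zeta|^2+\kappa(\bar q+\bar p|\zeta|^2).
$$

For the first term, write $\bar p=\sin^2\alpha$ and expand

$$
(\bar q+\bar p\zeta)(1-y+y/\zeta)=\bar q(1-y)+\bar py+\bigl[\bar p(1-y)\zeta+\bar qy/\zeta\bigr].
$$

The two bracketed terms have equal modulus, so their sum lies on the segment between $\pm2\sqrt{\bar p\bar qy(1-y)}$. The whole expression therefore lies on the segment between $\cos^2(\varphi-\alpha)$ and $\cos^2(\varphi+\alpha)$. Its modulus is at most $w$.

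For the second term, the triangle and Cauchy–Schwarz inequalities give

$$
(\bar q+\bar p|\zeta|^2)\,|1-y+y/\zeta|^2\le(2w-1)\Bigl(\sqrt{\bar q|1-y|}+\sqrt{\bar p|y|}\Bigr)^2\le(2w-1)^2 .
$$

Since $(2-1/w)^2-1\le3(1-1/w)\le3\log w$, we obtain

$$
|K(p,y)|^{2/n}\le(1-\kappa)w^2+\kappa(2w-1)^2\le w^{2+3\kappa}.
$$

Now write $K(p,\sin^2\varphi)=\sum_{j=0}^na_j\cos2j\varphi$. Shifting the Fourier integral to $\operatorname{Im}\varphi=\tau$ gives $|a_j|\le2e^{-2\tau j}(\cosh\tau)^{n(2+3\kappa)}$. The terms with $j<N$ have degree less than $N$ in $y$, so they are orthogonal to $Q_N$. By (3), $c_{n,N}|H_N(p)|\le(2N+1)\sum_{j\ge N}|a_j|$, and the lemma follows. ∎

### 5.2 The block algorithm

Fix $\eta\in(0,1)$. Choose an integer $L\ge2$ so large that, with $\delta=17/L$,

$$
(1+\delta)\,I\bigl(x/(1+\delta)\bigr)\ge(1-\eta)I(x)\qquad\text{for all }x\in[0,1].\tag{5}
$$

This is possible because $I(x)/x^2$ extends to a positive continuous function on $[0,1]$. Put $q=(L+1)^{L^2+3}$.

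Suppose the arms are partitioned into at most $q$ blocks. For a given arm $i$, remove $i$ and let $B_\ell$ be the remaining nonempty blocks, with sizes $n_\ell$. Put $p_\ell(x)=(1-F_j(x))_{j\in B_\ell}$. By (4),

$$
P^*(i)=\sum_\nu W_{i,\nu},\qquad
W_{i,\nu}=\int\prod_\ell c_{n_\ell,N_\ell}H_{N_\ell}(p_\ell(x))\,dF_i(x).
$$

Here $\nu=(N_\ell)$ ranges over $0\le N_\ell\le n_\ell$, so there are at most $k^q$ terms. We call $N=\sum_\ell N_\ell$ the *degree* of $\nu$. The term of degree zero is the known constant $\prod_\ell(n_\ell+1)^{-1}$.

> **Algorithm 1 (`Fair_Block`): one epoch of $D$ duels**
>
> If $m<2L^5$ or $D<2k^{q+1}$, return the uniform rule. Otherwise:
>
> 1. *Grouping.* Duel each arm $j$ against $m-1$ random distinct opponents, $\lfloor D/2k\rfloor$ times. Let $V_j$ denote the fraction of opponents beaten in a duel. For $a=-1,\dots,L^2+1$, let $e_j(a)$ be the empirical frequency of $V_j\le a/L^2$, rounded down to a multiple of $1/L$. Arms with the same vector $e_j$ form a block.
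>
> 2. *Estimation.* For each $i$, and each $\nu$ whose degree satisfies $1\le N<m$ and $Db_m(N)\ge1$, set
> $$s_\ell=\min\bigl(n_\ell,\lfloor(m-1)N_\ell/N\rfloor\bigr).$$
> Duel $i$ against independent uniformly random subsets of size $s_\ell$ from each $B_\ell$, and let $Z_\ell$ count the members of the $\ell$th subset ranked above $i$. Estimate $W_{i,\nu}$ by averaging
> $$Y=\prod_\ell c_{n_\ell,N_\ell}\,h_{s_\ell,N_\ell}(Z_\ell)$$
> over $\lfloor D/2k^{q+1}\rfloor$ such duels.
>
> 3. *Output.* For each $i$, add these estimates to the term of degree zero. Return a probability vector nearest in $\ell_1$ to the result.

We run epochs of lengths $1,2,4,\dots$. Each epoch uses the previous output as its decision rule, starting from the uniform rule. Define

$$
\Phi_\eta(T)=\max_{1\le N\le k}\frac{b_k(N)^{1-\eta}}{\sqrt{1+Tb_m(N)}}\ \le\ \Phi^{1-\eta}.
$$

**Theorem 5.2.** *On every instance and for every $T\ge1$, `Fair_Block` has $R_{f,T}\le k^C\,T\,\Phi_\eta(T)$, where $C$ depends only on $\eta$.*

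*Proof.* Write $\lesssim$ for inequality up to a factor $k^{C(\eta)}$. The terms $N=1$ and $N=m+1$, together with $b_k(m)\le2k\,b_k(m+1)$, show that

$$
D^{-1/2}+b_k(m)^{1-\eta}\lesssim\Phi_\eta(D).\tag{6}
$$

We first show that one epoch has expected $\ell_1$ error $\lesssim\Phi_\eta(D)$. In the two cases where the uniform rule is returned, (1) and (6) give $1\lesssim\Phi_\eta(D)$. So assume neither case holds.

*Step 1: the blocks are nearly homogeneous.* Let $X_j$ be the draw of arm $j$ in a grouping duel. Given $X_j=x$, the mean of $V_j$ is within $1/(k-1)$ of $x$. Its variance is at most $1/(4(m-1))$, because sampling opponents without replacement gives nonpositive covariances. Thus $\mathbb E(V_j-X_j)^2\le1/m$, and

$$
\mathbb P\bigl(|V_j-X_j|>L^{-2}\bigr)\le L^4/m\le1/(2L).
$$

By Hoeffding's inequality, all empirical frequencies are within $1/(2L)$ of their means, except with probability $\lesssim D^{-1/2}$. By (6) this exception is affordable, and we condition on a grouping phase in which it does not occur. Then

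$$
F_j\Bigl(\frac{a-1}{L^2}\Bigr)-\frac2L\le e_j(a)\le F_j\Bigl(\frac{a+1}{L^2}\Bigr)+\frac1L .
$$

Let $x\in[a/L^2,(a+1)/L^2]$ with $0\le a<L^2$. Then $F_j(x)$ lies between $e_j(a-1)-1/L$ and $e_j(a+2)+2/L$, and these two numbers are constant on a block. So the range $\kappa_\ell(x)$ of $p_\ell(x)$ satisfies, for every $j\in B_\ell$,

$$
\kappa_\ell(x)\le F_j\Bigl(\frac{a+3}{L^2}\Bigr)-F_j\Bigl(\frac{a-2}{L^2}\Bigr)+\frac6L .
$$

Summing over $j$ gives $\sum_\ell n_\ell\kappa_\ell(x)\le5k/L^2+6k/L\le11k/L$, for every $x$ and every removed arm $i$.

*Step 2: the size of each term.* Apply Lemma 5.1 to every block with the same $\tau$. By Step 1, (5) and (1), a term of degree $N$ satisfies

$$
|W_{i,\nu}|\lesssim\inf_{\tau>0} e^{-2\tau N}(\cosh\tau)^{2k(1+\delta)}
=e^{-2f_{k(1+\delta)}(N)}\lesssim b_k(N)^{1-\eta}.\tag{7}
$$

*Step 3: the noise in each estimate.* We have $N_\ell\le s_\ell\le n_\ell$ and $\sum_\ell s_\ell\le m-1$, so the duel is legal. Given $X_i$, the counts $Z_\ell$ are independent, and (2) gives $\mathbb EY=W_{i,\nu}$. We claim that

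$$
|Y|\lesssim1+b_k(N)/\sqrt{b_m(N)}.\tag{8}
$$

Put $\sigma=N/m<1$ and $s_\ell^*=\min(n_\ell,N_\ell/\sigma)$, so that $s_\ell^*\le s_\ell+2$. From the definition of $c$,

$$
c_{s,j}=\frac{2j+1}{s+j+1}\cdot\frac{b_s(j)}{b_s(0)},\qquad c_{s+1,j}\le(s+1)\,c_{s,j}.
$$

Combining these with (1) and $|h_{s,j}|\le c_{s,j}^{-1/2}$ yields

$$
|Y|\lesssim\exp\sum_\ell\bigl(f_{s^*_\ell}(N_\ell)-2f_{n_\ell}(N_\ell)\bigr)=\exp\Bigl(-\sum_\ell n_\ell\,\psi(N_\ell/n_\ell)\Bigr).
$$

Here $\psi=I$ on $[\sigma,1]$, while on $[0,\sigma]$ it equals the convex function $\chi(x)=2I(x)-xI(\sigma)/\sigma$.

We bound $\psi$ below by a line. Let $x_1\in(0,\sigma)$ be the positive zero of $\chi$, so that $2I(x_1)/x_1=I(\sigma)/\sigma$. The power series of $I$ has nonnegative coefficients, so $xI'(x)/I(x)$ is nondecreasing. It follows that $2I'(x_1)\le I'(\sigma)$.

Let $\mathcal T$ be the tangent to $\chi$ at $\min(N/k,x_1)$. It lies below $\psi$ on $[0,\sigma]$ by convexity. Its slope is at most $I'(\sigma)$, so it also lies below $\psi$ on $[\sigma,1]$. Moreover, $\mathcal T(N/k)$ equals $\chi(N/k)$ if $N/k\le x_1$, and is nonnegative otherwise. Since $\sum_\ell n_\ell=k-1$ and $\mathcal T(0)\le0$,

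$$
\sum_\ell n_\ell\,\psi(N_\ell/n_\ell)\ge k\,\mathcal T(N/k)\ge\min\bigl(0,\ 2f_k(N)-f_m(N)\bigr).
$$

With (1), this proves (8).

*Step 4: summing the errors.* An estimated term has $Db_m(N)\ge1$. By (8) and (6), its expected error is

$$
\lesssim D^{-1/2}+b_k(N)/\sqrt{Db_m(N)}\lesssim\Phi_\eta(D).
$$

An omitted term has $Db_m(N)<1$ or $N\ge m$. In the first case $b_k(N)^{1-\eta}\le\sqrt2\,\Phi_\eta(D)$. In the second, $b_k(N)\le b_k(m)$ and (6) applies. By (7), each omitted term is therefore $\lesssim\Phi_\eta(D)$.

There are at most $k^{q+1}$ terms in all, and the final projection at most doubles the error. The epoch thus has expected $\ell_1$ error $\lesssim\Phi_\eta(D)$.

Its output is used for at most $2D$ rounds. Since $\sqrt D\,\Phi_\eta(D)$ is nondecreasing in $D$, summing over powers of two $D\le T$ gives

$$
R_{f,T}\lesssim1+\sum_D\sqrt{DT}\,\Phi_\eta(T)\lesssim T\,\Phi_\eta(T).\qquad∎
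$$

If every duel must contain the selected arm, we run the algorithm on the other $m-1$ seats, so that the selected arm may appear twice. This multiplies $\Phi_\eta$ by at most $2k$, because $b_{m-1}(N)\ge b_m(N+1)$ and $b_k(N)\le2k\,b_k(N+1)$ for $N\le m$.

**Corollary 5.3.** *Let $k\to\infty$.*

*(a) If $m^2/(k\log k)\to\infty$, then $\rho(k,m)=\exp\bigl(-(2+o(1))\,kI(m/k)\bigr)$.*

*(b) If $m/k\to\mu\in(0,1]$, $\log k=o(\log T)$ and $\log T=o(k)$, then $R(k,m,T)=T^{1-\min(\mu,1/2)+o(1)}$.*

*Proof.* In both parts we evaluate $\Phi$, apply Theorems 4.2 and 5.2, and let $\eta\to0$ last.

(a) As $T\to\infty$, $\Phi$ tends to $b_k(m+1)$. Its logarithm is $-2kI(m/k)+O(\log k)$, and $2kI(m/k)\ge m^2/k$ dominates $\log k$.

(b) Terms with $N>\sqrt{k\log T}$ are at most $1/T$. For the others, $N=o(m)$. Write $N^2=sm\log T$. By (1) and $I(x)\sim x^2/2$, the $N$th term is, uniformly,

$$
T^{-\mu s-\max(0,(1-s)/2)+o(1)}.
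$$

The minimum of $\mu s+\max(0,(1-s)/2)$ is $\min(\mu,1/2)$. It is attained at $s=0$ or $s=1$, and admissible integers $N$ approach both values. Finally, $k^C=T^{o(1)}$. ∎

### 5.3 Connection with correlated rewards

In a general random utility model, each round draws one reward vector from an arbitrary joint distribution, and a duel reveals the order of $m$ coordinates. The usual obstruction to approximate inclusion–exclusion [5, 6] takes the following form.

**Proposition 5.4.** *For general random utility models, the minimax fairness regret is at least $T\sqrt{b_k(m)}/k^2$.*

*Proof.* Put $h=h_{k-1,m}$ and $c=c_{k-1,m}$. By (4), $|h|\le c^{-1/2}$ and $h$ is orthogonal on $\{0,\dots,k-1\}$ to all polynomials of degree less than $m$. Let the number $z$ of arms above arm 1 have law $(1\pm\sqrt c\,h(z))/k$, and order the other arms uniformly at random.

Given $z$, the probability of any duel outcome is a polynomial in $z$ of degree less than $m$. The two models are therefore indistinguishable. Since $h(0)=1$, they have $P^*(1)=(1\pm\sqrt c)/k$. The result follows from $c\ge c_{k,m}/k\ge b_k(m)/k^2$. ∎

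For $m^2\gg k\log k$, Corollary 5.3(a) gives $\rho(k,m)=b_k(m)^{1+o(1)}$. Independence thus at least doubles the exponent of the achievable accuracy, although it does not move the threshold $\sqrt k$.

## 6 Conclusion

We have characterized the exponent of minimax fairness regret under ranking feedback when the reward distributions are arbitrary. Exact calibration is unattainable with duels of fewer than $k$ entries, and approximate calibration becomes possible at size $\sqrt k$. Beyond that point, accuracy is governed by a comparison between the binomial coefficients $b_k(N)$ and $b_m(N)$. Repeating arms within a duel does not improve the exponent.

Several questions remain. We do not know whether the loss $\eta$ can be removed, what the correct polynomial factor in $k$ is, or whether $\rho(k,m)\to1$ throughout the range $m=o(\sqrt k)$. It would also be interesting to find the finite-horizon rate when only the winner of each duel is revealed, and to combine these rates with the smooth fairness constraint of [7], which we have not imposed.

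## References

[1] R. Bhatia and C. Davis. A better bound on the variance. *American Mathematical Monthly* 107, 2000.

[2] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi and A. Tomkins. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.

[3] M.-M. Derriennic. On multivariate approximation by Bernstein-type polynomials. *Journal of Approximation Theory* 45, 1985.

[4] M. Joseph, M. Kearns, J. Morgenstern and A. Roth. Fairness in learning: classic and contextual bandits. *NIPS*, 2016.

[5] J. Kahn, N. Linial and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica* 16, 1996.

[6] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica* 10, 1990.

[7] Y. Liu, G. Radanovic, C. Dimitrakakis, D. Mandal and D. C. Parkes. Calibrated fairness in bandits. arXiv:1707.01875, 2017.

[8] D. J. Newman and T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae* 14, 1976.

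[9] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[10] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[11] A. Saha and A. Gopalan. Best-item learning in random utility models with subset choices. arXiv:2002.07994, 2020.

[12] G. S. Uhrig. Keeping a quantum bit alive by optimized π-pulse sequences. *Physical Review Letters* 98, 100504, 2007.

[13] L. Wang, Y. Bai, W. Sun and T. Joachims. Fairness of exposure in stochastic bandits. *ICML*, 2021.

[14] W. Yang and R.-B. Liu. Universality of Uhrig dynamical decoupling for suppressing qubit pure dephasing and relaxation. *Physical Review Letters* 101, 180403, 2008.
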